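\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cpar}{\mathbin{\|}}
\newcommand{\then}{\mathbin{;}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\iter}{{*}}
\newcommand{\sel}[1]{{\textstyle\bigvee}#1.\,}
\newcommand{\blank}[1]{{\textstyle\bigwedge}#1.\,}
\newcommand{\lts}[1]{\xrightarrow{#1}}
\newcommand{\st}[1]{\underline{#1}}
\newcommand{\co}[1]{\overline{#1}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\tick}{\tr{\mathit{tick}}}
\newcommand{\go}{\tr{\mathit{go}}}
\newcommand{\fn}{\mathrm{fn}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\thread}{\mathsf{thread}}
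\newcommand{\Exp}{\mathrm{Exp}}

\title{The Exact Degree of Bisimilarity in a Calculus for Linked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horne and Sassone model SPARQL queries and RDF data in a process calculus, and use strong bisimilarity to prove an algebra of queries sound. This paper determines how far such an algebra can be complete. The calculus has no recursion or replication, and each of its reduction sequences is finite. Nevertheless, provided that constraints are decidable and aliases are finite, bisimilarity is many-one equivalent to the $\omega^\omega$-th Turing jump of the empty set. It is therefore strictly harder than first-order arithmetic, and has no effective axiomatisation. The lower bound needs four blank nodes, no select, no aliases and no constraints other than true and false. In that setting it applies also to contextual equivalence. For queries without continuations, aliases or non-trivial constraints, the boundary is the nesting of iteration. When iterations are not nested, a finitary form of the algebra is complete and bisimilarity is decidable. At nesting depth two, bisimilarity is $\Pi^0_1$-complete.
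\end{abstract}

\section{Introduction}

Linked Data consists of triples, published by independent sources and connected through shared names. A program over Linked Data poses a query, waits for suitable triples, and continues with the names it has found. Before a query is sent to several sources it is usually rewritten, so a query planner needs to know which rewrites preserve behaviour.

Horne and Sassone~\cite{HS11} address this need with a process calculus. A query is answered in one atomic step and then releases a continuation. Iteration allows many answers within that step, select discovers values, and blank nodes are local names. Strong bisimilarity is used to verify an algebra, in which queries form a commutative Kleene algebra and select is a least upper bound. That work establishes soundness. It does not settle whether the algebra proves all valid equations, whether a larger algebra could do so, or whether a planner can decide equivalence. A later paper~\cite{HS14} develops a read--write calculus, which is not treated here.

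There are reasons to expect positive answers. Commutative Kleene algebra is complete and decidable. Furthermore, the calculus has no recursion or replication, all reduction sequences terminate, and a process can neither delete a triple nor test for its absence.

The main result is that bisimilarity is nevertheless many-one equivalent to $H(\omega^\omega)$, the Turing jump of the empty set iterated $\omega^\omega$ times (Theorem~\ref{thm:main}). For comparison, the halting problem is $H(1)$, and truth in first-order arithmetic has the degree of $H(\omega)$. Hence no system of finite proofs captures bisimilarity, even if proofs are checked with an oracle for arithmetic. The lower bound holds for every relation between bisimilarity and contextual equivalence, so it does not depend on the distinguishing power of labels.

The remaining results locate the fragments where positive answers survive. In the following summary there are no aliases, and the only constraints are true and false. A query is \emph{pure} if it has no continuations.
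\begin{center}
\begin{tabular}{lll}
Fragment & Bisimilarity & \\ \hline
pure queries, iteration not nested & decidable, finitely axiomatised & Theorem~\ref{thm:flat}\\
pure queries, iteration of depth two & $\Pi^0_1$-complete & Theorem~\ref{thm:nested}\\
processes without iteration & decidable & Theorem~\ref{thm:fragments}\\
processes with neither select nor blank nodes & decidable & Theorem~\ref{thm:fragments}\\
processes without select; all processes & equivalent to $H(\omega^\omega)$ & Theorem~\ref{thm:main}
\end{tabular}
\end{center}

High undecidability of bisimilarity is known for systems with infinite runs. Jan\v{c}ar and Srba~\cite{JS08} prove several such problems $\Sigma^1_1$-complete by the technique of Defender's forcing, which supplies one step of the proof below. The level $\omega^\omega$ is known from isomorphism of well-founded tree-automatic trees~\cite{HKLL13}, and from Pshenitsyn's theorem on infinitary action logic with multiplexing~\cite{Psh23}. The author knows of no earlier process equivalence with this degree. The difficulty here is that a terminating process with persistent data has no evident means of controlling a long computation. The main construction lets independent threads overwrite two hidden registers without any control, while a single observer can reveal whether the latest write was legal.

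Section~\ref{sec:calculus} recalls the calculus and assigns ordinals to processes. Section~\ref{sec:encoding} encodes Presburger graphs as processes. Section~\ref{sec:degree} determines the degree of bisimilarity. Section~\ref{sec:algebra} treats the algebra of pure queries and the decidable fragments.

\section{A syntax and semantics for the calculus}
\label{sec:calculus}

\subsection{A syntax for queries and processes}

There are countably infinite sets of names and literals, together called values, and variables of both sorts. A triple $C$ has three components, of which only the last may be of literal sort. Queries $U$ and processes $P$ are as follows~\cite{HS11}.
\[
\begin{array}{rcl}
U &::=& C \mid \one \mid \zero \mid U\oplus U \mid U\otimes U \mid \sel{x}U \mid \iter U \mid U\then P\\[2pt]
P &::=& \bot \mid P\cpar P \mid \blank{a}P \mid U \mid \st{C}
\end{array}
\]
The query constructs are ask, true, false, choice, tensor, select, iteration and continuation. The process constructs are nothing, par, blank node, query and stored triple. Select binds a variable and a blank node binds a name. Terms are identified up to renaming of bound symbols. Processes under comparison have no free variables. The par of $m$ copies of $P$ is written $P^m$.

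The original calculus also allows further constraints, and a preorder of aliases between names. Both are omitted, except in the remark after Theorem~\ref{thm:main}.

\subsection{Labelled transitions and equivalences}

An input label $E$ is a finite multiset of triples. Multiset union is $\otimes$, and the empty multiset is the unit label $\one$. An output label $\alpha\mid\co{E}$ also carries a set $\alpha$ of extruded names, omitted when empty. The rules appear in Fig.~\ref{fig:lts}.

\begin{figure}[t]
\begin{gather*}
C\lts{C}\bot \qquad \one\lts{\one}\bot \qquad
\frac{U\lts{E}Q}{U\then P\lts{E}Q\cpar P}\qquad
\frac{U\lts{E}P\quad V\lts{F}Q}{U\otimes V\lts{E\otimes F}P\cpar Q}\qquad
\frac{U\lts{E}P}{U\oplus V\lts{E}P}
\\[6pt]
\frac{U\{v/x\}\lts{E}P}{\sel{x}U\lts{E}P}\qquad
\iter U\lts{\one}\bot\qquad
\frac{U\lts{E}P}{\iter U\lts{E}P}\qquad
\frac{\iter U\otimes\iter U\lts{E}P}{\iter U\lts{E}P}\qquad
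\st{C}\lts{\co{C}}\st{C}
\\[6pt]
\frac{P\lts{\alpha\mid\co{E}}Q\quad a\in\fn(E)\setminus\alpha}{\blank{a}P\lts{\alpha+a\mid\co{E}}Q}\qquad
\frac{P\lts{l}Q\quad a\text{ not in }l}{\blank{a}P\lts{l}\blank{a}Q}\qquad
\frac{P\lts{l}P'}{P\cpar Q\lts{l}P'\cpar Q}
\\[6pt]
\frac{P\lts{\alpha_0\mid\co{E}}P'\quad Q\lts{\alpha_1\mid\co{F}}Q'}{P\cpar Q\lts{\alpha_0+\alpha_1\mid\co{E\otimes F}}P'\cpar Q'}\qquad
\frac{P\lts{E\otimes F}P'\quad Q\lts{\alpha\mid\co{F}}Q'\quad \alpha\cap\fn(E)=\emptyset}{P\cpar Q\lts{E}\blank{\alpha}(P'\cpar Q')}
\end{gather*}
\caption{Labelled transitions, with symmetric rules for choice and par understood. In each rule for par, names extruded by one operand are not free in the other. The last rule is called close.}
\label{fig:lts}
\end{figure}

Two points of the printed rules in~\cite{HS11} are read as in the $\pi$-calculus. The context rules apply to inputs as well as outputs, as Lemma~2 of that paper requires. A name is extruded only if it occurs in the triples output, as its Proposition~2 requires. Following the same Lemma~2, a \emph{reduction} is taken to be a transition with the unit label.

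\begin{definition}[Equivalences]
Bisimilarity $\sim$ is the greatest symmetric relation such that, whenever $P\sim Q$ and $P\lts{l}P'$ with extruded names fresh for $P$ and $Q$, there is a transition $Q\lts{l}Q'$ with $P'\sim Q'$. Contextual equivalence $\simeq$ is the greatest symmetric relation which has this matching property for reductions and is preserved by all contexts.
\end{definition}

Both relations are equivalences. Bisimilarity is a congruence and is contained in contextual equivalence~\cite[Lemma~3, Theorem~1]{HS11}.

Structural congruence $\equiv$ makes par a commutative monoid with unit $\bot$. It also allows blank nodes to commute, to vanish over $\bot$, and to extend their scope without capture. It is used here only for processes without select, on which it is a bisimulation~\cite[Proposition~2]{HS11}. For these processes transitions have a direct description.

\begin{lemma}[Standard form]
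\label{lem:standard}
Let $P=\blank{\gamma}(U_1\cpar\dots\cpar U_n\cpar\st{S})$ contain no select, where $S$ is a multiset of triples. Up to $\equiv$ and the choice of bound names, the transitions of $P$ are the following.
\begin{enumerate}
\item If $U_i\lts{E\otimes F}Q$, where $F$ is a submultiset of $S$ and $E$ mentions no name of $\gamma$, then $P$ has a transition labelled $E$ which replaces $U_i$ by $Q$.
\item For each non-empty submultiset $F$ of $S$, the process $P$ outputs $F$. The names of $\gamma$ in $F$ are extruded and their quantifiers are erased.
\end{enumerate}
\end{lemma}
\begin{proof}
Below the quantifiers, an output collects any non-empty multiset of stored triples and changes nothing. An input originates in one query. At each enclosing par it is either passed on, or shortened by close using triples stored in the other operand. Finally, each quantifier blocks the inputs which mention its name, and is erased by the outputs which mention it.
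\end{proof}

Thus a query which must ask for a blank node is blocked until a triple containing that node is stored. This is the only means of control used in the lower bound.

\subsection{An ordinal weight for processes}

Iteration can release arbitrarily many continuations, but each is smaller than the query which released it. Let $|U|\geq1$ be the number of constructors in $U$, including those in continuations, and let $\#$ be the natural sum of ordinals. The \emph{weight} of a process is the following ordinal below $\omega^\omega$.
\[
\wt(\bot)=\wt(\st{C})=0\qquad \wt(U)=\omega^{|U|}\qquad
\wt(P\cpar Q)=\wt(P)\mathbin{\#}\wt(Q)\qquad \wt(\blank{a}P)=\wt(P)+1
\]
A label is \emph{plain} if it is an output which extrudes no name.

\begin{lemma}[Descent]
\label{lem:descent}
Suppose $P\lts{l}P'$. If $l$ is plain then $P'=P$. Otherwise $\wt(P')<\wt(P)$.
\end{lemma}
\begin{proof}
By induction on derivations, an output which extrudes $\alpha$ only erases $|\alpha|$ quantifiers. So $\wt(P)=\wt(P')+|\alpha|$, and both claims hold for outputs.

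A transition of a query $U$ leads to a par of copies of $\bot$ and instances of continuations in $U$. Its weight is a finite natural sum of powers $\omega^i$ with $i<|U|$, hence is below $\wt(U)$. The context rules preserve a strict decrease. For close, $\wt(\blank{\alpha}(P'\cpar Q'))=\wt(P')\mathbin{\#}\wt(Q)<\wt(P\cpar Q)$.
\end{proof}

Bisimilarity can therefore be defined by recursion. For a relation $\mathcal R$, let $\mathcal F(\mathcal R)$ contain $(P,Q)$ when two conditions hold. Firstly, $P$ and $Q$ have the same plain labels. Secondly, each other transition of either process, with fresh extruded names, is matched by an equally labelled transition of the other, such that the results $P'$ of $P$ and $Q'$ of $Q$ satisfy $P'\mathrel{\mathcal R}Q'$.

\begin{lemma}[Unique fixed point]
\label{lem:fix}
On any set of processes closed under transitions, bisimilarity is the only fixed point of $\mathcal F$.
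\end{lemma}
\begin{proof}
Clearly ${\sim}\subseteq\mathcal F({\sim})$. If $(P,Q)\in\mathcal F({\sim})$, then adding $(P,Q)$ and $(Q,P)$ to $\sim$ gives a bisimulation, since plain transitions are loops. So $\sim$ is a fixed point. By Lemma~\ref{lem:descent}, whether $(P,Q)\in\mathcal F(\mathcal R)$ depends only on the pairs $(P',Q')\in\mathcal R$ with $\wt(P')<\wt(P)$. Hence any two fixed points agree, by induction on $\wt(P)$.
\end{proof}

\section{An encoding of graphs as processes}
\label{sec:encoding}

A \emph{Presburger graph} has vertex set $\mathbb Z^d$ and edges $u\lts{j}v$, with $j\in\mathbb N$, defined by a formula of Presburger arithmetic in $u,j,v$. Bisimilarity of vertices is written $\approx$. A vertex from which no infinite path starts has an ordinal rank, $\rk(u)=\sup\{\rk(v)+1: u\lts{j}v\}$. This section builds processes which are equivalent exactly when two given vertices, of rank below $\omega^\omega$, are bisimilar.

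A subset of $\mathbb N^n$ is \emph{semilinear} if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$. The semilinear sets are effectively the same as the Presburger definable sets, and as the sets denoted by commutative regular expressions. Presburger arithmetic is decidable. These facts~\cite{GS66,ES69} are used freely.

\subsection{The purpose of the components}

Numbers are represented by counting blocked queries. A running process can add to these counts, but cannot read them. Since an integer is a difference of two counts, adding an arbitrary amount overwrites an integer with an arbitrary value. A path through the graph is traced by overwriting two registers in turn, as in a game with two pebbles.

Nothing forces a write to follow an edge. Instead, an observer reveals whether the vector $X$ of counts belongs to a semilinear set $R$. The observer must reveal nothing else, because bisimilar vertices have different vectors. The device is the following family of sets.
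\[
\bigl\{\,\{X\}\cup R\,\bigr\}\ \cup\ \bigl\{\,\{Y\}\cup R : Y\notin R\,\bigr\}
\]
If $X\in R$, the first member is $R$. Otherwise the first member is one of the decoys $\{Y\}\cup R$. So the family depends only on whether $X\in R$. The observer chooses a member of the family, and then displays an element of that member. A further precaution is needed because writes may occur between these two steps.

\subsection{Registers, threads and the observer}

Fix a Presburger graph on $\mathbb Z^d$.

\paragraph{Records.}
A \emph{register} $r=(u,t,f)\in\mathbb Z^{d+2}$ holds a vertex, a stamp and a flag. A \emph{record} $(r_0,r_1,z,p)\in\mathbb Z^{2d+6}$ holds two registers $r_i=(u_i,t_i,f_i)$, a time $z$ and a thread count $p$. The record is \emph{good} if, for $i=z\bmod 2$,
\[
t_i=z,\qquad f_i=0,\qquad\text{and for some } j\in\mathbb N,\quad z-t_{1-i}=2j+1\ \text{ and }\ u_{1-i}\lts{j}u_i .
\]
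Let $D=4d+12$. For $X\in\mathbb N^D$, let $[X]$ be the record obtained by subtracting the second half of $X$ from the first. This map is additive and surjective. The following set and its complement are semilinear.
\[
R=\{X\in\mathbb N^D : [X]\text{ is good and has thread count }0\}
\]

\paragraph{Banks.}
Write $\tr{a}$ for the triple $(a\ a\ a)$. The encoding uses distinct free names $\mathit{go},\mathit{tick},e_1,\dots,e_D$ and four blank nodes $s,c_1,c_2,c_3$. For $X\in\mathbb N^D$ and $j\in\{1,2,3\}$, let $X@j$ be the par of $X(i)$ copies of the \emph{token} $\tr{c_j}\otimes\tr{e_i}$, for each $i\leq D$. These tokens form \emph{bank} $j$. They are blocked until $\tr{c_j}$ is stored.

\paragraph{Semilinear choices.}
Given processes $P_1,\dots,P_n$, write $P(x)=P_1^{x_1}\cpar\dots\cpar P_n^{x_n}$. For a semilinear set $L\subseteq\mathbb N^n$, let $\pick\{P(x):x\in L\}$ be the choice, over the parts $b+\mathbb Np_1+\dots+\mathbb Np_r$ of $L$, of the queries
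\[
(\one\then P(b))\otimes\iter(\one\then P(p_1))\otimes\dots\otimes\iter(\one\then P(p_r)).
\]
The empty choice is $\zero$. Up to $\equiv$, the transitions of this query are exactly the reductions to $P(x)$ for $x\in L$.

\paragraph{Threads.}
Define two semilinear subsets of $\mathbb N\times\mathbb N^D$.
\begin{align*}
L_{\mathrm{spawn}}={}&\{(m,Y): [Y]=(0,0,0,m-1)\}\\
L_{\mathrm{write}}={}&\{(0,Y): [Y]=(0,0,0,-1)\}\\
&\cup\{(m,Y): m\geq1,\text{ and }[Y]=(r,0,m,-1)\text{ or }[Y]=(0,r,m,-1)\text{ for some }r\}
\end{align*}
The \emph{thread of level} $i$ is the query $T_i$ below. In the second summand, $m$, $Y$ and $Y'$ are unrestricted.
\begin{gather*}
\thread(P,L)=\pick\{P^m\cpar Y@1:(m,Y)\in L\}\ \oplus\ \bigl(\tr{s}\otimes\pick\{P^m\cpar Y@1\cpar Y'@2\}\bigr)\\
T_0=\thread(\tick,L_{\mathrm{write}})\qquad\qquad T_{i+1}=\thread(T_i,L_{\mathrm{spawn}})
\end{gather*}
The second summand is the precaution mentioned above. Once the observer has stored $\tr{s}$, any change to the true vector can be imitated on a decoy. For a par $M$ of threads, $\val(M)$ is the natural sum of $\omega^i$ over the occurrences of threads $T_i$ in $M$.

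\paragraph{The observer.}
The observer $K$ selects either the true vector in bank 1 or a decoy in bank 2. Its continuation $K_j$, for $j\in\{1,2\}$, displays either the selected bank or an element of $R$.
\begin{align*}
K&=\go\otimes\Bigl(\bigl(\one\then(\st{\tr{s}}\cpar K_1)\bigr)\oplus\pick\{\st{\tr{s}}\cpar K_2\cpar Y@2: Y\notin R\}\Bigr)\\
K_j&=\bigl(\one\then\st{\tr{c_j}}\bigr)\oplus\pick\{\st{\tr{c_3}}\cpar Y@3: Y\in R\}
\end{align*}

\paragraph{States.}
With $\gamma=\{s,c_1,c_2,c_3\}$, define the following processes.
\begin{align*}
\Pi(M,n,X)&=\blank{\gamma}\bigl(K\cpar M\cpar\tick^n\cpar X@1\bigr)\\
\Pi_j(M,n,X_1,X_2)&=\blank{\gamma}\bigl(\st{\tr{s}}\cpar K_j\cpar M\cpar\tick^n\cpar X_1@1\cpar X_2@2\bigr)
\end{align*}
A \emph{state} is a process $\Pi(M,n,X)$ in which the thread count of $[X]$ is the number of threads in $M$. Its registers, time and goodness are those of $[X]$. A state stores no triple. So it has no outputs, and its tokens and the second summands of its threads are blocked. By Lemma~\ref{lem:standard}, it has exactly four kinds of transition.
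\begin{description}
\item[Tick.] With label $\tick$, a positive $n$ decreases by one.
\item[Spawn.] With unit label, some $T_{i+1}$ is replaced by $m\geq0$ copies of $T_i$, or some $T_0$ is discarded. The registers and time are unchanged.
\item[Write.] With unit label, some $T_0$ is consumed, both $n$ and the time increase by some $m\geq1$, and one register receives an arbitrary value.
\item[Observe.] With label $\go$, the state becomes $\Pi_1(M,n,X,0)$, or $\Pi_2(M,n,X,Y)$ for some $Y\notin R$.
\end{description}
The first three kinds lead to states. For a vertex $u$ and $k\in\mathbb N$, the initial state is
\[
P^k_u=\Pi(T_k,0,X_u),\qquad\text{where } [X_u]=\bigl((u,0,1),\,(0,0,1),\,0,\,1\bigr).
\]

\subsection{From bisimilar vertices to bisimilar processes}

The first lemma verifies that the observer reveals at most one bit about bank 1, even while threads are running.

\begin{lemma}[Hiding]
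\label{lem:hiding}
Let $\Pi(M,n,X)$ and $\Pi(M,n,X')$ be states such that $X\in R$ if and only if $X'\in R$. Each observe transition of the first is matched by an observe transition of the second, with bisimilar results.
\end{lemma}
\begin{proof}
Two facts are established first.

(a) \emph{If $X_j=X'_{j'}$, then $\Pi_j(M,n,X_1,X_2)\sim\Pi_{j'}(M,n,X'_1,X'_2)$.} Exchange the bound names $c_1$ and $c_2$ where necessary, so that both processes contain $K_1$ and have the same vector in bank 1. The exchange affects the behaviour of threads only by changing the bank to which first summands add, since second summands treat both banks alike. Relate a derivative of one process to a derivative of the other if they are the same except for the content of bank 2 and this exchange within threads.

The triple $\tr{c_2}$ is never stored, so bank 2 never acts. Thus every transition not made by a thread is matched verbatim. A transition of a thread has label $\one$ or, if $s$ has been extruded, possibly $\tr{s}$. It creates $m$ threads of the next lower level, or $m$ ticks. It adds some vector $Y$, possibly zero, to bank 1, and some vector to bank 2. The corresponding thread on the other side uses its second summand with the same $m$ and $Y$. It can do so with label $\one$ because $\tr{s}$ is stored, and with label $\tr{s}$ if $s$ has been extruded. Hence the relation is a bisimulation.

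(b) \emph{If $X,X'\in R$, then $\Pi_1(\bot,n,X,0)\sim\Pi_1(\bot,n,X',0)$.} There are no threads. So until $K_1$ acts, the only other transitions are ticks and outputs of $\tr{s}$, which are matched verbatim. When $K_1$ acts, it stores exactly one of $\tr{c_1}$ and $\tr{c_3}$. The tokens of the other bank are blocked forever, and can be deleted up to bisimilarity. Up to renaming of bound names, the outcome of this step is then determined by the vector in the enabled bank. That vector ranges over $\{X\}\cup R$ on one side and over $\{X'\}\cup R$ on the other. Both sets equal $R$.

Now consider an observe transition. A move to $\Pi_2(M,n,X,Y)$ is matched by $\Pi_2(M,n,X',Y)$, by~(a). If $X\notin R$, the move to $\Pi_1(M,n,X,0)$ is matched by $\Pi_2(M,n,X',X)$, again by~(a). If $X\in R$, then the thread count is zero, so $M$ is empty. The move to $\Pi_1(\bot,n,X,0)$ is then matched by $\Pi_1(\bot,n,X',0)$, by~(b).
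\end{proof}

A legal write is matched using the bisimulation on the graph. An illegal write is matched by another illegal write, for which the flag is provided.

\begin{lemma}[Preservation]
\label{lem:preserve}
If $u\approx u'$, then $P^k_u\sim P^k_{u'}$ for every $k$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ relate states $\Pi(M,n,X)$ and $\Pi(M,n,X')$ which have the same time $z$, are both good or both not good, and satisfy the following for $i=0,1$.
\begin{equation}
\label{eq:invariant}
r_i=r'_i,\qquad\text{or}\qquad t_i=t'_i\leq z\ \text{ and }\ u_i\approx u'_i .
\end{equation}
The relation is symmetric and relates the two initial states, neither of which is good. It suffices to show that $\mathcal B\cup{\sim}$ is a bisimulation up to $\equiv$. Ticks and spawns are copied, and observe transitions are covered by Lemma~\ref{lem:hiding}.

Suppose that the first state writes $(v,t,f)$ to register $i$ and advances the time to $z^+>z$. The second state also writes to register $i$ and advances the time to $z^+$. Condition~\eqref{eq:invariant} persists for register $1-i$. If $r_{1-i}=r'_{1-i}$, the second state writes $(v,t,f)$, and the records become equal. Otherwise $t_{1-i}=t'_{1-i}<z^+$ and $u_{1-i}\approx u'_{1-i}$, and there are three cases.
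\begin{itemize}
\item Suppose $i\neq z^+\bmod2$ or $t\neq z^+$. The second state writes $(v,t,f)$. Neither result is good, since register $z^+\bmod 2$ does not have stamp $z^+$.
\item Suppose $i=z^+\bmod2$ and $t=z^+$, and the first result is not good. The second state writes $(v,z^+,1)$, so its result is not good either.
\item Suppose $i=z^+\bmod2$ and $t=z^+$, and the first result is good. Then $u_{1-i}\lts{j}v$, where $2j+1=z^+-t_{1-i}$. Choose an edge $u'_{1-i}\lts{j}v'$ with $v\approx v'$. The second state writes $(v',z^+,0)$, and its result is good.
\end{itemize}
In each case~\eqref{eq:invariant} holds for register $i$ at time $z^+$, so the results are related by $\mathcal B$.
\end{proof}

\subsection{From equivalent processes to bisimilar vertices}

The converse uses only reductions, and contexts which add a stored triple. Contextually equivalent processes have reduction trees of the same ordinal rank, by induction on that rank. A state is \emph{exact} if its number of ticks equals its time. Initial states are exact, and reductions preserve exactness.

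\begin{lemma}[Observation]
\label{lem:observe}
Contextually equivalent exact states $\Pi(M,z,X)$ and $\Pi(M',z',X')$ satisfy $\val(M)=\val(M')$ and $z=z'$. Furthermore, both are good or neither is.
\end{lemma}
\begin{proof}
Every reduction decreases $\val(M)$. If $M$ contains $T_0$, discarding it decreases $\val(M)$ by exactly one. If $M$ is non-empty and has no $T_0$, then $\val(M)$ is a limit, and spawning from a thread of least level gives values cofinal in it. So the reduction tree of a state has rank $\val(M)$, and the first claim follows.

Let the first state discard all of its threads, using spawns with $m=0$. Its registers and time are unchanged. The second state follows by reductions to an equivalent exact state, with some time $z''\geq z'$. By the first claim, that state has no threads either. In parallel with $\st{\tick}$, the longest reduction sequences of the two resulting states have lengths $z$ and $z''$. Hence $z=z''\geq z'$. By symmetry $z=z'$. In particular $z''=z'$, so the second state made no write, and its registers are also unchanged.

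Suppose that the first state is good and the second is not. After the threads are discarded, the first vector is in $R$ and the second is not. Add $\st{\go}$ to both sides, and let the first observer select bank 1. The other side can only answer with its observer, which selects a bank holding some $Y'\notin R$. Now let the second side display that bank. The first side can only answer with $K_1$, which displays some $Y\in R$. Choose $i$ such that $Y(i)\neq Y'(i)$, and add $\st{\tr{e_i}}$ to both sides. The longest reduction sequences now have lengths $Y(i)$ and $Y'(i)$. This contradicts contextual equivalence.
\end{proof}

Equivalence therefore forces a legal write to be answered by a legal write with the same edge label. The threads supply enough writes to explore a graph of the given rank.

\begin{lemma}[Reflection]
\label{lem:reflect}
If $\rk(u)<\omega^k$ and $P^k_u\simeq P^k_{u'}$, then $u\approx u'$.
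\end{lemma}
\begin{proof}
Say that a state with time $z$ is \emph{at} $u$ if $u_i=u$, $t_i=z$ and $t_{1-i}\leq z$, where $i=z\bmod2$. Relate $u$ to $u'$ if there are contextually equivalent exact states at $u$ and at $u'$ whose common value $\val(M)$ exceeds $\rk(u)$. The given vertices are related. It is shown that the relation is a bisimulation.

Take such states and an edge $u\lts{j}v$. If $M$ has no $T_0$, then $\val(M)$ is a limit. A sufficiently large spawn from a thread of least level lowers the least level, and keeps the value above $\rk(u)$. After finitely many such steps the first state contains $T_0$. The second state follows. By Lemma~\ref{lem:observe} its time is unchanged, so it makes no write and remains at $u'$.

Now the first state writes $(v,z^+,0)$ to register $1-i$, advancing the time to $z^+=z+2j+1$. The result is good, is at $v$, and has value at least $\rk(u)$. By Lemma~\ref{lem:observe}, the answering reduction leads to a good state with time $z^+$. So it is a write, after which register $1-i$ has stamp $z^+>z$. That register is therefore the one overwritten, and register $i$ still holds $u'$ with stamp $z$. By goodness, the new state is at some $v'$ with $u'\lts{j}v'$. Since $\rk(u)>\rk(v)$, the vertices $v$ and $v'$ are related.

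For an edge $u'\lts{j}v'$, the second state leads in the same way, again keeping the value above $\rk(u)$ until the write. The answer yields an edge $u\lts{j}v$, and $\rk(u)>\rk(v)$ as before.
\end{proof}

The two directions combine as follows.

\begin{proposition}
\label{prop:encoding}
From a Presburger graph, a vertex $u$ and a number $k$, the process $P^k_u$ is computable. It has four blank nodes and no select. If $\rk(u)<\omega^k$, then the statements $u\approx u'$, $P^k_u\sim P^k_{u'}$ and $P^k_u\simeq P^k_{u'}$ are equivalent.
\end{proposition}
\begin{proof}
The semilinear sets in the construction are computable from the formula defining the graph. Apply Lemma~\ref{lem:preserve}, the inclusion of $\sim$ in $\simeq$, and Lemma~\ref{lem:reflect}.
\end{proof}

\section{The degree of bisimilarity}
\label{sec:degree}

Ordinals below $\omega^\omega$ are coded by their Cantor normal forms. Let $\Phi_n$ be the $n$th oracle machine, and let $A'=\{n:\Phi^A_n(n)\text{ halts}\}$. The jump hierarchy is defined as follows, for limits $\lambda\leq\omega^\omega$ and a computable pairing function~\cite{AK00,Psh23}.
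\[
H(0)=\emptyset\qquad H(\beta+1)=H(\beta)'\qquad H(\lambda)=\{\langle\beta,n\rangle:\beta<\lambda,\ n\in H(\beta)\}
\]
The Turing degrees of these sets increase strictly. Products below are ordinal products, so that $2\cdot(\beta+1)=2\cdot\beta+2$.

\subsection{An upper bound from weights}

Each unit of weight costs at most two jumps. Kuznetsov and Speranski~\cite{KS23} use ordinal ranks of sequents to similar effect.

\begin{proposition}
\label{prop:upper}
Bisimilarity is many-one reducible to $H(\omega^\omega)$.
\end{proposition}
\begin{proof}
Let $B_\delta=\{(P,Q):\wt(P)<\delta,\ P\sim Q\}$. By effective transfinite recursion~\cite{AK00}, an index of a Turing reduction of $B_\delta$ to $H(2\cdot\delta)$ is computed from $\delta<\omega^\omega$, as follows.

The set $B_0$ is empty. By Lemmas~\ref{lem:descent} and~\ref{lem:fix}, $B_{\delta+1}$ consists of the pairs $(P,Q)\in\mathcal F(B_\delta)$ with $\wt(P)\leq\delta$. The transition relation is recursively enumerable, so this condition is $\Pi^0_2$ relative to $B_\delta$, uniformly in $\delta$. Hence it is uniformly decidable from $H(2\cdot\delta+2)$. For a limit $\lambda$, a pair $(P,Q)$ is in $B_\lambda$ exactly when $\wt(P)<\lambda$ and $(P,Q)\in B_{\wt(P)+1}$. The oracle for the latter question is a column of $H(2\cdot\lambda)$.

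Given $P$ and $Q$, put $\delta=\wt(P)+1$. Compute an index $n$ of a machine which, with oracle $H(2\cdot\delta)$, halts exactly if $(P,Q)\in B_\delta$. Then $P\sim Q$ if and only if $\langle2\cdot\delta+1,n\rangle\in H(\omega^\omega)$.
\end{proof}

\subsection{A graph for the jump hierarchy}

For the lower bound, membership in the hierarchy is expressed by a game. The game is made Presburger definable and is then converted to a bisimilarity question. The last step is Defender's forcing~\cite{JS08}. Ranks are tracked throughout.

\begin{proposition}
\label{prop:graph}
There is a Presburger graph with the following property. From $\beta<\omega^\omega$ and $n$, one can compute vertices $u,u'$ and a number $k$ such that $\rk(u)<\omega^k$, and $u\approx u'$ if and only if $n\in H(\beta)$.
\end{proposition}
\begin{proof}
\emph{A computable game.} The players are Prover and Refuter. The owner of a position moves, and loses if no move exists. Let $b\in\{0,1\}$, and let $\sigma$ range over finite binary strings. The position $(\beta,n,b)$ asserts that ``$n\in H(\beta)$'' has truth value $b$. Prover owns it exactly when $b=1$. The position $(\beta,\sigma,b)$ asserts that ``$\sigma$ is an initial segment of the characteristic sequence of $H(\beta)$'' has truth value $b$. Prover owns it exactly when $b=0$. The moves are the following.
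\[
\begin{array}{ll}
(\beta+1,n,b)\to(\beta,\sigma,b) & \text{if $\Phi^\sigma_n(n)$ halts within $|\sigma|$ steps}\\
(\lambda,\langle\beta,n\rangle,b)\to(\beta,n,b) & \text{if $\lambda$ is a limit and $\beta<\lambda$}\\
(\beta,\sigma,1)\to(\beta,i,\sigma(i)) & \text{if } i<|\sigma|\\
(\beta,\sigma,0)\to(\beta,i,1-\sigma(i)) & \text{if } i<|\sigma|
\end{array}
\]
The move relation is decidable. By induction, $(\beta,n,b)$ has rank at most $2\cdot\beta$ and $(\beta,\sigma,b)$ has rank at most $2\cdot\beta+1$. By induction on rank, Prover wins exactly the positions whose assertions are true.

\emph{A Presburger game.} Code positions by numbers whose parity gives the owner. Take a deterministic counter machine which always halts, decides whether $p\to q$ is a move, and retains copies of $p$ and $q$. The vertices of the new game are the codes and the configurations of this machine. From a code $p$, a move labelled $q$ leads to the initial configuration on input $(p,q)$, for each $q\in\mathbb N$. Each machine step is a move labelled $0$. An accepting configuration has a move labelled $0$ to the code $q$, and a rejecting configuration has no move. All these configurations belong to the owner of $p$.

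Proposing an illegal move loses, so the winners are unchanged. Owners and moves are Presburger definable. A vertex $v$ has at most one successor with label $j$, written $v\cdot j$. Since each computation is finite, a position of rank $\rho$ has rank at most $\omega\cdot(\rho+1)$ in the new game, by induction on $\rho$.

\emph{A graph.} Each game vertex $v$ gives graph vertices $v^L$, $v^R$, $v^\circ$ and $v^i$ for $i\in\mathbb N$, all coded as integer vectors. Below, $i$ and $j$ range over the labels of the moves from $v$. If Refuter owns $v$, the edges are
\[
v^L\lts{j}(v\cdot j)^L\qquad\qquad v^R\lts{j}(v\cdot j)^R .
\]
If Prover owns $v$, the edges are
\begin{gather*}
v^L\lts{0}v^\circ\qquad v^L\lts{0}v^i\qquad v^R\lts{0}v^i\\
v^\circ\lts{j}(v\cdot j)^L\qquad v^i\lts{i}(v\cdot i)^R\qquad v^i\lts{j}(v\cdot j)^L\quad(j\neq i).
\end{gather*}
In the first case, $v^L\approx v^R$ exactly when $(v\cdot j)^L\approx(v\cdot j)^R$ for all $j$. In the second case, $v^L\approx v^R$ exactly when $v^\circ\approx v^i$ for some $i$, that is, when $(v\cdot i)^L\approx(v\cdot i)^R$ for some $i$. So, by induction on rank, $v^L\approx v^R$ exactly when Prover wins from $v$. The same induction shows that, if $v$ has rank $\rho$, then $v^L$ and $v^R$ have rank at most $2\cdot\rho+1$.

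Let $v$ be the code of $(\beta,n,1)$, and take $u=v^L$ and $u'=v^R$. Choose $h\geq1$ with $\beta<\omega^h$. Then $2\cdot\beta+1<\omega^h$, so $\rk(u)\leq2\cdot\omega\cdot(2\cdot\beta+1)+1<\omega^{h+1}$. Take $k=h+1$.
\end{proof}

\subsection{Comparison of the two bounds}

The upper and lower bounds meet, which gives the main result.

\begin{theorem}[The degree of bisimilarity]
\label{thm:main}
Bisimilarity is many-one equivalent to $H(\omega^\omega)$. Furthermore, $H(\omega^\omega)$ is many-one reducible to every relation $\mathcal R$ with ${\sim}\subseteq\mathcal R\subseteq{\simeq}$. Both statements remain true when the relations are restricted to queries, with continuations, which have no select and at most four blank nodes.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Given $\langle\beta,n\rangle$, take $u,u',k$ from Proposition~\ref{prop:graph}, and form the queries $\one\then P^k_u$ and $\one\then P^k_{u'}$. Each has one transition, a reduction to its continuation up to $\equiv$. By Proposition~\ref{prop:encoding}, the queries are bisimilar if $n\in H(\beta)$, and are not contextually equivalent otherwise. A number which codes no pair $\langle\beta,n\rangle$ is sent to the queries $\one$ and $\zero$.
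\end{proof}

Consequently neither $\sim$ nor $\simeq$ has a sound and complete system of finite proofs, even if proofs are checked with an oracle for first-order arithmetic. The equations provable in such a system are decidable from $H(\omega+1)$, which does not decide $H(\omega^\omega)$.

The degree of bisimilarity is unchanged if the calculus is given further constraints with decidable satisfaction, and a finite set of aliases as in~\cite{HS11}. Transitions remain recursively enumerable and Lemma~\ref{lem:descent} still holds, which is all that the upper bound uses. The processes of the lower bound keep their behaviour, provided that their names are chosen outside the aliases.

\section{An algebra for pure queries}
\label{sec:algebra}

Theorem~\ref{thm:main} relies on continuations, whereas many rewrites in a query planner concern only the triples requested. A query is \emph{pure} if it has no continuation. Its \emph{depth} is the greatest number of nested iterations in it, and it is \emph{flat} if its depth is at most one. This section concerns bisimilarity only.

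Every transition of a pure query leads to a process without transitions. So closed pure queries are bisimilar exactly when they have the same labels. Recall that labels are multisets, so the number of uses of a triple matters. These sets of labels are rational sets of data vectors in the sense of Hofman, Juzepczuk, Lasota and Pattathurajan~\cite{HJLP21}. For such sets, nested iteration is known to add expressive power~\cite{HJLP21,Dan26}. The questions here are completeness and decidability.

\subsection{A finitary algebra}

Write $U\leq V$ for $U\oplus V=V$. Pure queries may now have free variables. An equation is \emph{valid} if its sides are bisimilar under every substitution of values for those variables. Write $\vdash$ for derivability by equational reasoning from the laws of a commutative idempotent semiring $(\oplus,\otimes,\zero,\one)$ and the following rules.
\begin{gather*}
\iter U=\one\oplus(U\otimes\iter U)\qquad\qquad
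\frac{U\oplus(V\otimes W)\leq W}{\iter V\otimes U\leq W}\\[4pt]
U\{t/x\}\leq\sel{x}U\qquad\qquad
\frac{U\otimes V\leq W}{(\sel{x}U)\otimes V\leq W}\quad x\text{ not free in }V,W
\end{gather*}
Here $t$ is a value or variable of the sort of $x$. These are the laws of~\cite[Propositions~3, 5 and~6]{HS11}, except that a free variable replaces the infinitely many premises for select. They are sound, since the operators act on sets of labels as union, pointwise sum, generated submonoid and union over values.

The two rules for select imply that selects commute and distribute over choice. They also imply that vacuous selects can be removed, and that $\sel{x}(U\otimes V)=(\sel{x}U)\otimes V$ when $x$ is not free in $V$.

The remaining rules are those of commutative Kleene algebra. They derive every inclusion which holds between the sets of multisets denoted by two regular expressions. This theorem is due to Redko and Pilling; see~\cite[Chapter~11]{Con71} and, for this form of the rules, \cite[Theorem~1]{Bru19}. It is called \emph{commutative completeness} below.

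\subsection{Completeness for flat queries}

A \emph{pattern} is a query $\sel{\vec x}(C_1\otimes\dots\otimes C_n)$ in which each bound variable occurs. Its \emph{body} is the multiset of its triples. The order of triples and of quantifiers is ignored. A pattern is \emph{connected} if its body is non-empty and cannot be split into two non-empty parts which share no bound variable. Every pattern is provably the tensor of its connected components, and is identified with the multiset of those components. Connected patterns serve as the letters of regular expressions.

Fix a finite set $\Theta$ of values and variables, and keep bound variables outside $\Theta$. The \emph{expansions} of a pure query form a set of patterns, defined by induction on size. For a triple, $\Exp(C)=\{C\}$. The operators $\zero,\one,\oplus,\otimes,\iter$ have their usual meaning on sets of multisets. For select,
\[
\Exp(\sel{x}W)=\{\sel{x}m: m\in\Exp(W)\}\ \cup\ \bigcup_{t}\Exp(W\{t/x\}),
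\]
where a vacuous select is dropped, and $t$ ranges over the members of $\Theta$ with the sort of $x$. Let $\Exp_N(V)$ consist of the expansions in which every component has at most $N$ triples.

Nested iteration can produce infinitely many different components. The next lemma shows that the algebra can isolate the expansions with small components.

\begin{lemma}[Expansion]
\label{lem:expansion}
Let $V$ be a pure query and let $N\geq1$.
\begin{enumerate}
\item Let $\sigma$ assign values to the free variables of $V$ and the variables of $\Theta$. Every label of $V\sigma$ is obtained from the body of some $m\in\Exp(V)$ by applying $\sigma$ and giving the bound variables values outside $\sigma(\Theta)$.
\item A regular expression $e$ over connected patterns can be computed, which denotes $\Exp_N(V)$ and satisfies $\vdash e\leq V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on the size of $V$. The regular operators commute with the restriction to small components and are provably monotone, so only $V=\sel{x}W$ needs attention.

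For the first part, if the selected value is $\sigma(t)$ with $t\in\Theta$, use an expansion of $W\{t/x\}$. Otherwise extend $\sigma$ by the selected value, take an expansion $m$ of $W$, and use $\sel{x}m$.

For the second part, let $e_W$ be the expression for $W$. When $x$ is bound, the components in which $x$ is free merge into one, and the other components are unchanged. Let $m$ range over the finitely many multisets of letters of $e_W$ in which every letter has $x$ free and there are at most $N$ triples in total. The set
\[
\{m' : x\text{ is not free in }m'\text{ and }m\otimes m'\in\Exp_N(W)\}
\]
is effectively semilinear. Let $e_m$ be a regular expression for it, over letters in which $x$ is not free. Commutative completeness and the induction hypothesis give $\vdash m\otimes e_m\leq e_W\leq W\leq V$. Hence $\vdash(\sel{x}m)\otimes e_m\leq V$. Here $\sel{x}m$ is provably a single connected pattern, or $\one$ if $m$ is empty. Take for $e$ the choice of all the expressions $(\sel{x}m)\otimes e_m$ and of the expressions for the queries $W\{t/x\}$.
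\end{proof}

A flat query has small components only, and its most general labels can only be matched by small components. The use of most general instances goes back to Chandra and Merlin~\cite{CM77}.

\begin{theorem}[Completeness]
\label{thm:flat}
Let $U$ and $V$ be pure queries, where $U$ is flat. Then $U\leq V$ is valid if and only if $\vdash U\leq V$, and this is decidable. In particular, for flat pure queries the algebra is complete and bisimilarity is decidable.
\end{theorem}
\begin{proof}
A pure query without iteration is provably a finite choice of patterns. Selects which are not under an iteration can be moved to the front. Hence $\vdash U=\sel{\vec z}r$, where $r$ is a regular expression over a finite set $\Gamma$ of connected patterns, and no variable of $\vec z$ is free in $V$. Now $U\leq V$ is valid, or derivable, exactly when $r\leq V$ is.

Let $\Theta$ consist of the values and free variables of $r$ and $V$. Let $N\geq1$ bound the number of triples in each member of $\Gamma$. Take $e$ from Lemma~\ref{lem:expansion}.

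A \emph{cover} is a pair $(g,m)$, where $g\in\Gamma$ and $m$ is a multiset of letters of $e$, such that some substitution for the bound variables of $m$ turns its body into the body of $g$. The two bodies have the same size, so the covers form a computable finite set. The rules for select give $\vdash g\leq m$ for each cover.

Consider the multisets of covers whose second components add up to a member of $\Exp_N(V)$. They form an effectively semilinear set, so take a regular expression for it. Replacing each cover by its first component gives an expression $e_1$, and replacing it by its second component gives an expression $e_2$. By monotonicity, commutative completeness and Lemma~\ref{lem:expansion},
\[
\vdash e_1\leq e_2\leq e\leq V .
\]
So, if the set of multisets over $\Gamma$ denoted by $r$ is contained in that denoted by $e_1$, then $\vdash r\leq V$, and $r\leq V$ is valid. This containment is decidable. It remains to derive the containment from validity.

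Suppose that $r\leq V$ is valid and that $g_1\otimes\dots\otimes g_n$ is among the multisets denoted by $r$. Let $\sigma$ send the variables of $\Theta$ to distinct values outside $\Theta$. Give all bound variables of all the $g_i$ distinct values outside $\sigma(\Theta)$. The result is a label $E$ of $r\sigma$, hence of $V\sigma$. By Lemma~\ref{lem:expansion}, $E$ is an instance of some $m\in\Exp(V)$ whose bound variables take values outside $\sigma(\Theta)$. Fix the corresponding bijection between occurrences of triples in $m$ and in $E$.

Each value outside $\sigma(\Theta)$ occurs in the instance of at most one $g_i$. So triples of $m$ which share a bound variable are sent into the same $g_i$, and each component of $m$ is sent into a single $g_i$. Therefore $m\in\Exp_N(V)$. Let $m_i$ collect the components sent into $g_i$. The valuation is injective on $\Theta$ together with the bound variables of $g_i$, so it can be inverted, which shows that $(g_i,m_i)$ is a cover. The $m_i$ add up to $m$. Hence $g_1\otimes\dots\otimes g_n$ is among the multisets denoted by $e_1$.
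\end{proof}

\subsection{Incompleteness for nested queries}

Horne and Sassone observe that select obstructs the denesting of iteration. Their example asks for many subjects and, for each subject, many email addresses. A query of that shape can describe a rectangle, and hence a product of two numbers.

\begin{theorem}[Incompleteness]
\label{thm:nested}
Bisimilarity of closed pure queries is $\Pi^0_1$-complete, and is already so at depth two. Hence no recursively enumerable theory is sound and complete for pure queries of depth two.
\end{theorem}
\begin{proof}
Whether $E$ is a label of a closed pure query is decidable, by induction on the size of the query. For select, it suffices to try the values in $E$ and in the query, and one fresh value. For iteration, it suffices to try the splittings of $E$ into non-empty parts. So equality of the sets of labels is $\Pi^0_1$.

Unsolvability of Diophantine equations over $\mathbb N$ is $\Pi^0_1$-complete~\cite{Mat93}. Introduce variables for the arguments and result of each multiplication in an equation. This gives a semilinear set $L\subseteq\mathbb N^{3r}$ such that the equation is solvable exactly when $L$ contains a vector $(p_i,q_i,m_i)_{i\leq r}$ with $m_i=p_iq_i$ for all $i$. For distinct names $a_i,b_i,d_i$, define the following queries.
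\begin{gather*}
A_i(x)=(x\ a_i\ x)\qquad B_i(x)=\sel{y}(x\ b_i\ y)\qquad Q_i=\sel{y}(y\ d_i\ y)\\
G_i=\iter\,\sel{x}\bigl(A_i(x)\otimes\iter B_i(x)\bigr)\qquad\qquad U_i=G_i\otimes\iter Q_i\\
W_i=G_i\otimes\sel{x}\Bigl(A_i(x)\otimes\iter\bigl(B_i(x)\otimes Q_i\bigr)\otimes\bigl((B_i(x)\otimes\iter B_i(x))\oplus(Q_i\otimes\iter Q_i)\bigr)\Bigr)
\end{gather*}
Let $V_0$ be a flat regular expression for the complement of $L$, with letters $\sel{x}A_i(x)$, $Q_i$ and $\sel{x}B_i(x)$ for the coordinates $p_i$, $q_i$ and $m_i$. Put
\[
U=\bigotimes_{i}U_i\qquad\qquad V=V_0\oplus\bigoplus_i\Bigl(W_i\otimes\bigotimes_{l\neq i}U_l\Bigr).
\]
A \emph{block of size} $n$ consists of one $a_i$-triple and $n$ $b_i$-triples with the same subject. A label of $U_i$ splits into some number $p_i$ of blocks, of total size $m_i$, and some number $q_i$ of $d_i$-triples. It is a label of $W_i$ exactly when it has such a splitting in which some block has size different from $q_i$.

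Suppose the equation is unsolvable, and take a label of $U$ with a splitting. If for some $i$ a block has size different from $q_i$, the label belongs to the summand containing $W_i$. Otherwise $m_i=p_iq_i$ for all $i$. The vector of counts is then outside $L$, so the label belongs to $V_0$.

Suppose instead that $L$ contains a vector with $m_i=p_iq_i$ for all $i$. For each $i$, take $p_i$ blocks of size $q_i$ with distinct subjects, and $q_i$ instances of $Q_i$. This is a label of $U$. It is not a label of $V_0$, because the predicates determine the counts. Since the subjects are distinct, the splitting into blocks is unique. So the label belongs to no other summand of $V$.

Thus $U\oplus V\sim V$ exactly when the equation is unsolvable. Both queries have depth at most two.
\end{proof}

\subsection{Decidable fragments of the calculus}

The two lower bounds combine iteration with one of the two quantifiers. The last result shows that such a combination is necessary. Its second case uses semilinear witnesses for bisimilarity, as in the work of Jan\v{c}ar and Esparza on Petri nets~\cite{Jan95,Esp97}. Here Lemma~\ref{lem:fix} allows a single witness to settle negative instances too.

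\begin{theorem}[Classification]
\label{thm:fragments}
Consider a fragment of the calculus of Section~\ref{sec:calculus} obtained by forbidding some of iteration, select and blank nodes. Bisimilarity is decidable in the fragment if and only if iteration is forbidden, or both select and blank nodes are forbidden.
\end{theorem}
\begin{proof}
The other fragments are undecidable by Theorems~\ref{thm:main} and~\ref{thm:nested}.

Suppose iteration is forbidden. Transitions and bisimilarity are invariant under sort-preserving permutations of values. A derivation of a transition of $P$ chooses at most one value for each quantifier in $P$. So, up to permutations which fix a given finite set of values including those of $P$, there are finitely many transitions, and representatives are computable. To decide whether $(P,Q)\in\mathcal F({\sim})$, first compare the finitely many plain labels. Then take representatives $P\lts{l}P'$ of the other transitions, relative to the values of $P$ and $Q$. For each, test recursively the representatives $Q\lts{l}Q'$, relative to the values of $P$, $Q$, $l$ and $P'$. Treat the transitions of $Q$ symmetrically. This recursion branches finitely and decreases the weight of the first process, so it terminates. It is correct by Lemma~\ref{lem:fix}.

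Suppose select and blank nodes are forbidden. Up to $\equiv$, every derivative of $P$ or $Q$ is a multiset of the finitely many queries and stored triples occurring in them. These multisets form a monoid $\mathbb N^n$ which is closed under transitions. Labels are likewise vectors, marked as inputs or outputs. For each query, the set of pairs of a label and a result is built from finite sets by union, sum and iteration, so it is effectively semilinear. By Lemma~\ref{lem:standard}, the transition relation on $\mathbb N^n$ is effectively Presburger definable. Hence, for a semilinear relation $\mathcal R$, the equation $\mathcal F(\mathcal R)=\mathcal R$ is decidable.

Bisimilarity is a congruence on the monoid $\mathbb N^n$, and every such congruence is a semilinear subset of $\mathbb N^{2n}$~\cite{ES69}. So an enumeration of the semilinear relations eventually finds a fixed point of $\mathcal F$. By Lemma~\ref{lem:fix} that fixed point is bisimilarity, and it remains to test whether it contains $(P,Q)$.
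\end{proof}

\section{Conclusion}

The algebra of Horne and Sassone, in finitary form, is complete for flat pure queries, and bisimilarity of those queries is decidable. One further level of iteration rules out every effective axiomatisation. With continuations and blank nodes, bisimilarity has exactly the degree of $H(\omega^\omega)$, and contextual equivalence is at least as hard.

The ordinal $\omega^\omega$ comes from the ability of one atomic step to release unboundedly many smaller processes. Termination therefore gives an upper bound, and the encoding shows that the bound is attained. The only control required is a fixed number of private names, each published at most once.

Some questions are not answered here. Theorems~\ref{thm:flat} and~\ref{thm:fragments} do not cover aliases or non-trivial constraints. No upper bound is given for contextual equivalence. For processes with select and iteration but no blank nodes, bisimilarity is only placed between $\Pi^0_1$-hardness and $H(\omega^\omega)$.

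\end{document}
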